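\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Invariance Pressure up to the Boundary of a Control Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We study how invariance pressure depends on the set of initial states. For nonlinear systems, the upper bound given by regular periodic trajectories in a control set is sharpened by means of the box dimension of the initial set. For controllable linear systems whose control range is a compact neighborhood of the origin, we determine the pressure of every compact subset of the control set, without hyperbolicity. The main result is an explicit formula for the outer invariance pressure of such a system when the initial states fill the closure of the control set in the unstable directions. It is proved for smooth, positively curved convex control ranges, for all systems with fully actuated unstable part and for almost all systems with at least two inputs. The previously known value is one term in a maximum, to which each positive Lyapunov exponent contributes a further term.

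\medskip
\noindent\textbf{AMS subject classification.} 93C05, 93C15, 37B40, 94A17

\section{Introduction}

Invariance pressure is the growth rate of a weighted count of the controls needed to keep a system in a set $Q$ when it starts in a set $K$. The weights come from a potential $f$ on the control range, and $f=0$ gives the invariance entropy of Colonius and Kawan \cite{CK09}, cf.\ also Kawan \cite{Kaw13}. The notion is due to Colonius, Cossich and Santana \cite{CSC19,CCS18}, who computed it for linear systems when $f$ is minimal at an equilibrium that can be reached from $K$ in bounded time. In \cite[Theorem 3.1]{CCS20} they extended to pressure the upper bound of Kawan \cite{Kaw11} for control sets. In \cite[Theorem 5.2]{CCS20} they proved
\begin{equation}\label{old}
P_{inv}(f,K,D)=\sum_{i=1}^r n_i\lambda_i+\min f
\end{equation}
for the control set $D$ of a controllable hyperbolic linear system and compact $K\subset D$ with nonvoid interior. Here $0<\lambda_1<\dots<\lambda_r$ are the positive real parts of the eigenvalues, with multiplicities $n_i$. A discrete-time version is \cite[Theorem 32]{CCSd}. Dimension-theoretic descriptions of the pressure are given by Zhong and Huang \cite{ZH} and by Yang, Chen, Yang and Zhou \cite{YCYZ}. For entropy and initial sets of positive volume, da Silva and Kawan \cite{dSK} have a formula on hyperbolic control sets, and lower bounds involving metric entropy appear in \cite{KdS,Kaw20}. Yao \cite{Yao} shows that strict and outer invariance entropy can be finite and different.

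This paper removes restrictions on $K$ from the results of \cite{CCS20}. For nonlinear systems we show that only the $s$ largest Lyapunov exponents are needed in the upper bound, where $s$ is the upper box dimension of $K$. For controllable linear systems we extend (\ref{old}) to all compact $K\subset D$, without hyperbolicity. The main result, Theorem \ref{main}, lets the initial states go up to the boundary of $D$, where extremal controls are forced for long times. In the hyperbolic case it reads
\begin{equation}\label{new}
P_{out}(f,\overline D,\overline D)=\max_{0\le j\le r}\Big\{\sum_{i=1}^r n_i\min\{\lambda_i,(2\lambda_i-\lambda_j)^+\}-\lambda_j+\bar f_j\Big\}.
\end{equation}
Here $\lambda_0=0$ and $\bar f_0=\min f$, so the term $j=0$ is (\ref{old}). For $j\ge1$, $\bar f_j$ is the largest mean of $f$ along the extremal controls belonging to the Lyapunov space of $\lambda_j$. Thus the pressure has phase transitions. We prove (\ref{new}), and its nonhyperbolic version, for smooth, positively curved convex control ranges, provided that the unstable part is fully actuated, or that there are at least two inputs and $(A,B)$ avoids a null set. A formula is also obtained for two classes of single-input systems. For the remaining normal systems we prove upper and lower bounds only.

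Section \ref{s2} fixes notation and Section \ref{s3} contains the nonlinear bound. Section \ref{s4} treats compact subsets of the control set of a linear system and introduces extremal controls. Sections \ref{s5} and \ref{s6} estimate the pressure of the closure from above and from below, and Section \ref{s7} derives the formula. Applications and examples follow in Section \ref{s8}.

\section{Preliminaries}\label{s2}

This section lists the definitions and standard facts to be used, cf.\ \cite[Chapter 1]{Kaw13} and \cite[Section 2]{CCS20}. We write $a^+=\max\{a,0\}$. The letters $c,C$ denote positive constants which may change from line to line.

\subsection{Control sets and periodic trajectories}

On a Riemannian manifold $M$ of dimension $d$ consider
\begin{equation}\label{sys}
\dot x(t)=F(x(t),\omega(t)),\qquad \omega\in\mathcal U,
\end{equation}
where $F:M\times\R^m\to TM$ is $C^1$ and $\mathcal U$ consists of the measurable functions with values in a compact set $U\subset\R^m$. The solutions $\varphi(t,x,\omega)$ are assumed to exist for all times. They are $C^1$ in $(x,\omega)$, with the $L^\infty$-norm on controls. Let $\mathcal O^+(x)$ be the set of points reachable from $x$, and $\mathcal O^-(x)$ the set of points from which $x$ is reachable.

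A \emph{control set} is a maximal controlled invariant set $D$ with $D\subset\overline{\mathcal O^+(x)}$ for all $x\in D$. If $\inte D\neq\emptyset$, it has the \emph{no-return property}: a trajectory segment with both end points in $D$ lies in $D$.

A $T$-periodic control-trajectory pair $(\omega,\varphi(\cdot,x,\omega))$ is \emph{regular} if the derivative of $\varphi(T,x,\cdot)$ at $\omega$ is surjective. The same then holds for all positive multiples of $T$. Its \emph{Lyapunov exponents} $\rho_1(x,\omega)\ge\dots\ge\rho_d(x,\omega)$, repeated according to multiplicity, are the exponential growth rates of the singular values of $d_x\varphi(t,\cdot,\omega)$.

\subsection{Invariance pressure}

Let $K$ be nonvoid and compact, and suppose that every point of $K$ can be kept in $Q$ for all $t\geq 0$. A set $\mathcal S\subset\mathcal U$ is \emph{$(\tau,K,Q)$-spanning} if each $x\in K$ satisfies $\varphi([0,\tau],x,\omega)\subset Q$ for some $\omega\in\mathcal S$. For $f\in C(U,\R)$ put $S_\tau f(\omega)=\int_0^\tau f(\omega(t))dt$ and
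\[
a_\tau(f,K,Q)=\inf_{\mathcal S}\sum_{\omega\in\mathcal S}e^{S_\tau f(\omega)},\qquad
P_{inv}(f,K,Q)=\limsup_{\tau\to\infty}\frac1\tau\log a_\tau(f,K,Q),
\]
where $\mathcal S$ runs through the spanning sets. With $N_\varepsilon$ denoting the $\varepsilon$-neighborhood, the \emph{outer invariance pressure} is $P_{out}(f,K,Q)=\lim_{\varepsilon\to0}P_{inv}(f,K,N_\varepsilon(Q))$.

\section{An upper bound depending on the initial set}\label{s3}

For a periodic pair and $s\in[0,d]$ let
\[
\Lambda_s(x,\omega)=\rho_1^++\dots+\rho^+_{\lfloor s\rfloor}+(s-\lfloor s\rfloor)\rho^+_{\lfloor s\rfloor+1},\qquad \rho_{d+1}:=0 .
\]
Such sums are familiar from the dimension estimates of Douady and Oesterl\'e \cite{DO} and Falconer \cite{Fal}.

\begin{theorem}\label{nonlinear}
Let $D$ be a control set of (\ref{sys}) with nonvoid interior, let $K\subset D$ be compact with upper box dimension $s$, and let $Q\supset D$. Then for every $f\in C(U,\R)$
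\[
P_{inv}(f,K,Q)\le\inf_{(T,x,\omega)}\Big\{\Lambda_s(x,\omega)+\frac1T\int_0^Tf(\omega(t))dt\Big\}.
\]
The infimum extends over the regular $T$-periodic pairs with $x\in\inte D$ and control values in a compact subset of $\inte U$.
\end{theorem}

\begin{remark}
The bound in \cite[Theorem 3.1]{CCS20} has $\Lambda_d$ in place of $\Lambda_s$. For entropy, \cite{CK09} bounds the outer version by $s$ times a Lipschitz constant. The proof below adapts the subdivision scheme of \cite{Kaw11} by letting the cells grow with time.
\end{remark}

\begin{proof}
Fix such a triple $(T,x_0,\omega_0)$ and $\varepsilon>0$. Put $\bar f=S_Tf(\omega_0)/T$ and $\gamma=\rho^+_{\lfloor s\rfloor+1}$, so that $\Lambda_s=s\gamma+\sum_i(\rho_i-\gamma)^+$. Work in a chart with $x_0=0$, and let $\mathbb B$ be the closed unit ball.

For $\theta=kT$ let $R=d_0\varphi(\theta,\cdot,\omega_0)$, with singular values $\sigma_i$. The set $E=R\mathbb B+\mathbb B$ lies in a box with sides $2(\sigma_i+1)$. It is therefore covered by $N\le C_d\prod_i\max\{1,\sigma_ie^{-\gamma\theta}\}$ balls of radius $e^{\gamma\theta}$ centered in $E$, where $C_d$ depends only on $d$. Fix $k$ so large that
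\[
\log N\le\theta\Big(\sum_i(\rho_i-\gamma)^++\varepsilon\Big).
\]
Regularity and the implicit function theorem give a $C^1$ family $z\mapsto\omega^z\in L^\infty([0,\theta],\R^m)$, defined near $0$, with $\omega^0=\omega_0$ and $\varphi(\theta,z,\omega^z)=0$. Choose $b>0$ such that $b\mathbb B\subset\inte D$ and, for $x,z\in b\mathbb B$, the control $\omega^z$ has values in $U$ and
\[
S_\theta f(\omega^z)\le\theta(\bar f+\varepsilon),\qquad |\varphi(\theta,x,\omega^z)-R(x-z)|\le|x-z| .
\]
Given $\nu\in\mathbb N$, let $\delta_l=b(\|R\|+2)^{-1}e^{-\gamma(\nu-l)\theta}$ for $0\le l\le\nu$. For $l<\nu$, a ball $z+\delta_l\mathbb B\subset b\mathbb B$ is sent by $\omega^z$ into $\delta_lE$. This set is covered by $N$ balls of radius $\delta_{l+1}$ contained in $b\mathbb B$. By induction and the no-return property, $N^\nu$ concatenations of controls $\omega^z$ suffice to keep all points of a ball of radius $\delta_0$ in $b\mathbb B$ within $D$ up to time $\nu\theta$.

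By approximate controllability, $K$ is a finite union of compact sets, each of which is sent into $\frac b2\mathbb B$ by one control in a fixed time, without leaving $D$. The images have upper box dimension at most $s$. Hence they are covered by $C\delta_0^{-(s+\varepsilon)}$ balls of radius $\delta_0$ contained in $b\mathbb B$. For $(\nu-1)\theta\le\tau\le\nu\theta$ we obtain
\[
a_\tau(f,K,Q)\le Ce^{\gamma(s+\varepsilon)\nu\theta}N^\nu e^{\nu\theta(\bar f+\varepsilon)},
\]
with $C$ independent of $\nu$. So $P_{inv}(f,K,Q)\le\Lambda_s+\bar f+(\gamma+2)\varepsilon$, and $\varepsilon$ was arbitrary.
\end{proof}

\section{Linear control systems}\label{s4}

From now on we consider
\begin{equation}\label{lin}
\dot x(t)=Ax(t)+B\omega(t),\qquad A\in\R^{d\times d},\ B\in\R^{d\times m},
\end{equation}
where $(A,B)$ is controllable and $U$ is a compact neighborhood of $0$. Let $\R^d=E^u\oplus E^c\oplus E^s$ be the decomposition into the unstable, center and stable subspaces, and let $\pi$ be the associated projection onto $E^u$. We assume $n=\dim E^u\ge1$; otherwise the control set is positively invariant and the pressure is $\min f$. Write $E^u=L_1\oplus\dots\oplus L_r$, where $L_j$ is the sum of the real generalized eigenspaces with real part $\lambda_j$, $0<\lambda_1<\dots<\lambda_r$, and $n_j=\dim L_j$. We use an inner product making $E^s,E^c,L_1,\dots,L_r$ orthogonal. Put
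\[
X_\tau(\omega)=-\int_0^\tau e^{-At}\pi B\omega(t)dt,\qquad Z_\tau=X_\tau(\mathcal U),\qquad Z=\overline{\textstyle\bigcup_{\tau>0}Z_\tau}\subset E^u .
\]

We recall three classical facts. The sets reachable from $0$, or controllable to $0$, in a given time are compact and convex, and do not change if $U$ is replaced by its convex hull \cite{Aum}. One has $\mathcal O^-(0)=\mathcal C+E^c+E^s$ and $\mathcal O^+(0)=E^u+E^c+\mathcal R$ with bounded, convex, relatively open sets $\mathcal C\subset E^u$ and $\mathcal R\subset E^s$ \cite[Section 3.6]{Son}. The control set with nonvoid interior is $D=\mathcal O^-(0)\cap\overline{\mathcal O^+(0)}$ \cite[Section 3.2]{CK00}.

Since $\mathcal C=\pi\mathcal O^-(0)=\bigcup_\tau Z_\tau$, the set $Z$ is a convex body in $E^u$ and
\begin{equation}\label{Z}
0\in\inte Z=\bigcup_{\tau>0}Z_\tau,\qquad Z=Z_\tau+e^{-A\tau}Z,\qquad D=\inte Z+E^c+\overline{\mathcal R}.
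\end{equation}
The set $\overline{\mathcal O^+(0)}$ is positively invariant. So a trajectory starting in $D$ stays in $D$ as long as its projection stays in $\inte Z$. For a trajectory starting in $\overline D$, the distance to $\overline D$ equals the distance of its projection to $Z$. Therefore all proofs can be carried out for the projected system.

\emph{In the proofs and in the auxiliary statements we identify $E^u$ with $\R^n$ and write $A,B$ for $A|_{E^u},\pi B$.} We put $\Lambda=\sum_in_i\lambda_i$, the trace of $A|_{E^u}$. For $0\le t\le\tau$,
\begin{equation}\label{voc}
\varphi(t,x,\omega)=e^{At}(x-X_t(\omega))=X_{\tau-t}(\omega(t+\cdot))+e^{-A(\tau-t)}\varphi(\tau,x,\omega).
\end{equation}

\subsection{Compact subsets of the control set}

Let $N_\tau(K)$ be the least number of unit balls covering $e^{A\tau}\pi K$. Then $h_{top}(K)=\limsup_{\tau\to\infty}\frac1\tau\log N_\tau(K)$ is Bowen's entropy \cite{Bow} of the linear flow on the compact set $\pi K$.

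\begin{theorem}\label{interior}
For system (\ref{lin}), let $K\subset D$ be nonvoid and compact, let $Q\supset D$ with $\pi Q$ bounded, and let $f\in C(U,\R)$. Then for large $\tau$
\[
cN_\tau(K)e^{\tau\min f}\le a_\tau(f,K,Q)\le CN_\tau(K)e^{\tau\min f}.
\]
In particular, $P_{inv}(f,K,Q)=h_{top}(K)+\min f$. If $\pi K$ has positive Lebesgue measure in $E^u$, this equals $\Lambda+\min f$.
\end{theorem}

\begin{proof}
By (\ref{voc}), the points $x$ kept in $Q$ by one control have $e^{A\tau}\pi x$ in one translate of $\pi Q$. This gives the first inequality.

Choose $\delta>0$ such that the closed $\delta$-neighborhood of $\pi K\cup\{0\}$ lies in $\inte Z$. This neighborhood lies in a polytope in $\inte Z$. The sets $Z_T$ are convex and increasing, so by (\ref{Z}) it lies in some $Z_T$. Enlarge $T$ so that $|e^{-AT}z|\le\delta$ on $Z$, and let $f(u_0)=\min f$. For $x\in\pi K$ and $\tau>T$ there is a control $\omega$ on $[0,T]$ with
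\[
X_T(\omega)=x-e^{-AT}X_{\tau-T}(u_0).
\]
Continue it by the constant $u_0$. Then $X_\tau(\omega)=x$ and $S_\tau f(\omega)\le\tau\min f+C$. If $|e^{A\tau}(x'-x)|\le\delta$, then $\varphi(\tau,x',\omega)\in\inte Z$. By (\ref{Z}) and (\ref{voc}) the trajectory of $x'$ lies in $\inte Z$ on all of $[0,\tau]$. Since $CN_\tau(K)$ points $x$ suffice to serve all $x'\in\pi K$, the second inequality follows.

Finally, $e^{A\tau}$ has determinant $e^{\Lambda\tau}$ and its singular values are bounded away from $0$. Hence $c\vol(\pi K)e^{\Lambda\tau}\le N_\tau(K)\le Ce^{\Lambda\tau}$.
\end{proof}

\begin{remark}
Theorem \ref{nonlinear} is sharp for each $s$. Take a basis of $\R^d$ adapted to the Lyapunov spaces and ordered by decreasing exponents. Let $K$ be a small multiple of $[0,1]^{\lfloor s\rfloor}\times K_0\times\{0\}$, where $K_0$ is a self-similar Cantor set of dimension $s-\lfloor s\rfloor$, omitted if $s$ is an integer. Then $h_{top}(K)=\Lambda_s$. If $f(0)=\min f$, the equilibrium at the origin gives equality.
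\end{remark}

\subsection{The closure and extremal controls}\label{ss42}

In the rest of the paper $U$ is also convex, and
\begin{equation}\label{KQ}
\begin{gathered}
K\subset\overline D\text{ is compact with }\pi K=Z,\\
Q\supset N_\varepsilon(\overline D)\text{ for some }\varepsilon>0,\qquad \pi Q\text{ is bounded}.
\end{gathered}
\end{equation}
In the hyperbolic case one can take $K=\overline D$. We abbreviate $P(f)=P_{inv}(f,K,Q)$. All bounds below are independent of $Q$, so they hold for $P_{out}(f,K,\overline D)$ as well.

Let $h_U(y)=\max_{u\in U}\langle y,u\rangle$ be the support function of $U$, and $h_Z$ that of $Z$. For $p\in\R^n$ let $p_j$ be its component in $L_j$, and put
\[
p(t)=e^{-A^\top t}p,\qquad \hat p(t)=p(t)/|p(t)|,\qquad \hat p=\hat p(0),\qquad y_p(t)=-B^\top p(t).
\]
Then $\langle p,X_\tau(\omega)\rangle=\int_0^\tau\langle y_p,\omega\rangle dt$, and (\ref{Z}) gives
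\begin{equation}\label{hZ}
h_Z(p)=\int_0^\tau h_U(y_p(t))dt+h_Z(p(\tau)).
\end{equation}

\begin{definition}
The system is \emph{normal} if for every $p\ne0$ and almost every $t$ the function $\langle y_p(t),\cdot\rangle$ has a unique maximizer $\omega_p(t)$ in $U$. The controls $\omega_p$ are called \emph{extremal}. The range $U$ is \emph{of class $C^2_+$} if on $\R^m\setminus\{0\}$ the function $h_U$ is $C^2$ and $\nabla^2h_U(y)$ has kernel $\R y$.
\end{definition}

Normality and the description of $\partial Z$ by extremal controls are classical, cf.\ Lee and Markus \cite[Chapter 2]{LM}. The class $C^2_+$ contains the intervals, the ellipsoids, and all convex bodies with $C^2$ boundary of positive curvature. By controllability, the analytic function $y_p$ has isolated zeros. Hence the system is normal whenever $U$ is strictly convex, in particular if $U$ is of class $C^2_+$. It is also normal if $U$ is a polytope and $(A,Bv)$ is controllable for every edge direction $v$.

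For a normal system, $\omega_p(t+\cdot)=\omega_{\hat p(t)}$, and $p_\nu\to p\neq0$ implies $\omega_{p_\nu}\to\omega_p$ almost everywhere. So $p\mapsto S_Tf(\omega_p)$ is uniformly continuous on the unit sphere. Put $\lambda_0=0$, $\bar f_0=\min f$, and for $j\ge1$
\begin{equation}\label{fj}
\bar f_j=\lim_{T\to\infty}\frac1T\max_{q\in L_j,\,|q|=1}S_Tf(\omega_q).
\end{equation}
By subadditivity the limit exists and equals the infimum over $T>0$.

Call $L_j$ \emph{simple} if $n_j=1$, or if $n_j=2$ and the eigenvalues are not real. In the first case the two controls $\omega_{\pm q}$ are constant, and $\bar f_j$ is the larger of the two values of $f$. In the second case $\hat q(t)$ runs periodically through the unit circle of $L_j$. Then all $\omega_q$ are shifts of one periodic control, and $\bar f_j$ is the mean of $f$ along it. Finally, let
\begin{equation}\label{chi}
\begin{split}
\chi_j&=\sum_{i=1}^rn_i\min\{\lambda_i,(2\lambda_i-\lambda_j)^+\}-\lambda_j\\
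&=\Lambda-\lambda_j+\sum_{i=1}^rn_i\big(\min\{\lambda_i,\lambda_j\}-\min\{2\lambda_i,\lambda_j\}\big),\qquad 0\le j\le r.
\end{split}
\end{equation}

We write $a\lesssim b$ if $a\le C\tau^Cb$ for large $\tau$, with $C$ independent of $\tau,t,p,x$. We write $a\approx b$ if $a\lesssim b\lesssim a$. The spaces $L_j$ are invariant under $A$ and $A^\top$, and
\begin{equation}\label{growth}
|e^{-At}v|\approx e^{-\lambda_jt}|v|\approx|v(t)|\qquad(v\in L_j,\ 0\le t\le\tau).
\end{equation}

\section{Upper bounds on the closure}\label{s5}

In this section the system is normal and $\tau$ is a large integer. We construct spanning sets from smoothed extremal controls.

For $p\in\R^n$ consider the convex, piecewise affine function
\[
\ell(t)=\max\{0,\ \log|p_1|-\lambda_1t,\ \dots,\ \log|p_r|-\lambda_rt\},\qquad 0\le t\le\tau .
\]
By (\ref{growth}), $e^{\ell(t)}\approx1+|p(t)|$. For $0\le j\le r$ let $I_j$ be the possibly empty interval on which $\ell$ has slope $-\lambda_j$, and let $\tau_j=\tau_j(p)$ be its length. Thus $\sum_j\tau_j=\tau$. Since $-\ell'$ is nonincreasing, for $a\ge0$ we have
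\begin{equation}\label{legendre}
\ell(0)=\ell(\tau)+\sum_j\tau_j\lambda_j,\qquad
\min_{0\le t\le\tau}(\ell(t)+at)=\ell(\tau)+\sum_j\tau_j\min\{a,\lambda_j\}.
\end{equation}

For a smooth, compactly supported probability density $\varrho$ on $\R^m$ put
\[
\tilde h(y)=\int h_U(y+z)\varrho(z)dz .
\]
This function is smooth and convex, $|\tilde h-h_U|\le C$, and $\nabla\tilde h(y)\in U$ is an average of maximizers of $\langle y+z,\cdot\rangle$. Fix $\varepsilon>0$. The set $U$ is the closed convex hull of its exposed points. Taking for $\varrho$ a mixture of narrow bumps at exposing vectors, we can therefore arrange $f(\nabla\tilde h(0))<\bar f_0+\varepsilon$. Define
\[
\tilde\omega_p(t)=\nabla\tilde h(y_p(t)),\qquad W(p)=\int_0^\tau\tilde h(y_p(t))dt+\tfrac12|p(\tau)|^2 .
\]
The function $W$ is smooth and strongly convex. Hence
\begin{equation}\label{grad}
\nabla W(p)=X_\tau(\tilde\omega_p)+e^{-A\tau}p(\tau)
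\end{equation}
is a diffeomorphism of $\R^n$. Denote its inverse by $x\mapsto p^x$, and let $\Omega_\tau=\{p:|p(\tau)|\le\tau\}$.

\begin{lemma}\label{cover}
For $x\in Z$ one has $p^x\in\Omega_\tau$ and $|p^x|\dist(x,\partial Z)\le C\tau$. Moreover,
\[
P(f)\le3\varepsilon+\Lambda+\limsup_{\tau\to\infty}\frac1\tau\log\int_Z\exp\Big(\sum_j\tau_j(p^x)\bar f_j\Big)dx .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1:} Let $x\in Z$ and $p=p^x$. Convexity gives $\langle p,x\rangle\ge W(p)-W(0)$. Together with (\ref{hZ}) this yields
\[
0\le|p|\dist(x,\partial Z)\le h_Z(p)-\langle p,x\rangle\le C\tau+C|p(\tau)|-\tfrac12|p(\tau)|^2 .
\]
So $|p(\tau)|\le C\sqrt\tau$, and the first two assertions follow.

\textbf{Step 2:} We show that for large $\tau$ and all $p$
\begin{equation}\label{cost}
S_\tau f(\tilde\omega_p)\le\sum_j\tau_j\bar f_j+3\varepsilon\tau .
\end{equation}
Choose $T$ such that the maximum in (\ref{fj}) is at most $T(\bar f_j+\varepsilon)$ for all $j\ge1$. If $|p_\nu|\to\infty$ and $\hat p_\nu\to q$, then normality implies $\tilde\omega_{p_\nu}\to\omega_q$ almost everywhere. Hence there is $\delta>0$ such that $S_Tf(\tilde\omega_p)\le T(\bar f_j+2\varepsilon)$ in each of the cases
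\[
j\ge1,\quad |p|\ge1/\delta,\quad \dist(\hat p,L_j)\le\delta;\qquad\qquad j=0,\quad|p|\le\delta .
\]
Let $t\in I_j$ have distance at least $\sqrt\tau$ from the end points of $I_j$. At $t$, the affine function of slope $-\lambda_j$ in the definition of $\ell$ exceeds all the others by at least $c\sqrt\tau$. By (\ref{growth}), $p(t)$ then falls under case $j$. As $\tilde\omega_p(t+\cdot)=\tilde\omega_{p(t)}$, we obtain (\ref{cost}) by tiling the $I_j$ with intervals of length $T$, up to a remainder of length $O(\sqrt\tau)$.

\textbf{Step 3:} Call the sets $z+e^{-A\tau}Z$ with $z\in Z_\tau$ cells. By (\ref{Z}) their union is $Z$. Take a maximal family of pairwise disjoint cells. In each of them choose a point $x$ minimizing $S_\tau f(\tilde\omega_{p^x})$, and let $\mathcal S$ be the set of the corresponding controls. Every cell has volume $e^{-\Lambda\tau}\vol Z$, so
\begin{equation}\label{sum}
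\sum_{\omega\in\mathcal S}e^{S_\tau f(\omega)}\le\frac{e^{\Lambda\tau}}{\vol Z}\int_Z\exp S_\tau f(\tilde\omega_{p^x})\,dx .
\end{equation}
Any $x'\in Z$ lies in a cell meeting a chosen one. Thus $|e^{A\tau}(x'-x)|\le2\operatorname{diam}Z$ for a chosen point $x$. By (\ref{grad}), $\varphi(\tau,x,\tilde\omega_{p^x})=p^x(\tau)$, whence $|\varphi(\tau,x',\tilde\omega_{p^x})|\le2\tau$. By (\ref{voc}) the trajectory of $x'$ stays within distance $C\tau e^{-c\sqrt\tau}$ of $Z$ up to time $\tau-\sqrt\tau$.

Given a large real $\tau'$, take the least integer $\tau$ with $\tau-\sqrt\tau\ge\tau'$. Then $\mathcal S$ is $(\tau',K,Q)$-spanning and $|S_{\tau'}f-S_\tau f|\le C\sqrt\tau$. Now (\ref{cost}) and (\ref{sum}) give the assertion.
\end{proof}

\begin{proposition}\label{up1}
Every normal system satisfies $P(f)\le\Lambda+\max_{0\le j\le r}(\bar f_j-\lambda_j)$.
\end{proposition}

\begin{proof}
By (\ref{legendre}) and Lemma \ref{cover},
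\[
\exp\Big(\sum_j\tau_j(p^x)\lambda_j\Big)\le\min\Big\{e^{\lambda_r\tau},\,1+\frac{C\tau}{\dist(x,\partial Z)}\Big\}.
\]
The points of the convex body $Z$ within distance $\delta$ of $\partial Z$ have volume at most $C\delta$. So the right side has integral $O(\tau^2)$ over $Z$. Apply Lemma \ref{cover} and let $\varepsilon\to0$.
\end{proof}

A sharper bound comes from the Jacobian of $\nabla W$. For $p\in\Omega_\tau$ let $\Gamma$ be the operator which acts on $L_i$ as multiplication by
\[
\gamma_i=\max_{0\le t\le\tau}e^{-2\lambda_it-\ell(t)},
\]
and let $M_t=\Gamma^{-1/2}e^{-At}$. By (\ref{growth}),
\begin{equation}\label{M}
\|M_t\|^2\lesssim1+|p(t)|\qquad(0\le t\le\tau).
\end{equation}
Define
\[
G=\int_0^\tau\frac{M_tBB^\top M_t^\top}{1+|B^\top p(t)|}dt,\qquad J_\tau(p,B)=\det(I+G),\qquad w(p)=\prod_{i=1}^r(1+|p_i|)^{-n_i}.
\]
Since $|p|\le e^{C\tau}$ on $\Omega_\tau$, we have $\int_{\Omega_\tau}w\,dp\lesssim1$. The following condition involves neither $U$ nor $f$. It will be verified in Section \ref{s7}.
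\begin{equation}\tag{H1}
\int_{\Omega_\tau}J_\tau(p,B)w(p)\,dp\lesssim1\quad\text{for integers }\tau .
\end{equation}

\begin{proposition}\label{up2}
If $U$ is of class $C^2_+$ and {\rm(H1)} holds, then $P(f)\le\max_{0\le j\le r}(\chi_j+\bar f_j)$.
\end{proposition}

\begin{proof}
The Hessian $\nabla^2h_U(y)$ is homogeneous of degree $-1$ and annihilates $y$. In particular, $\langle\nabla^2h_U(y+z)y,y\rangle=\langle\nabla^2h_U(y+z)z,z\rangle$. Differentiating under the integral for large $|y|$, and using smoothness of $\tilde h$ for bounded $y$, we get
\[
\|\nabla^2\tilde h(y)\|\le\frac C{1+|y|},\qquad\langle\nabla^2\tilde h(y)y,y\rangle\le C .
\]
Let $p\in\Omega_\tau$. We have
\[
\nabla^2W(p)=\int_0^\tau e^{-At}B\,\nabla^2\tilde h(y_p(t))\,B^\top e^{-A^\top t}dt+e^{-A\tau}e^{-A^\top\tau}.
\]
Therefore $\langle\nabla^2W(p)p,p\rangle\lesssim1$, and $H=\Gamma^{-1/2}\nabla^2W(p)\Gamma^{-1/2}$ satisfies $H\le CG+M_\tau M_\tau^\top$. By (\ref{M}), $\det(I+H)\lesssim J_\tau(p,B)$.

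If $|p|\ge1$, then $e^{\ell(0)}\le|p|$ and $\gamma_i\ge e^{-\ell(0)}$, so $\langle\Gamma p,p\rangle\ge e^{\ell(0)}$. Testing $H$ on $\Gamma^{1/2}p$ shows that its least eigenvalue is $\lesssim e^{-\ell(0)}$. If $|p|<1$, then $\ell(0)=0$. In both cases
\[
\det\nabla^2W(p)\lesssim J_\tau(p,B)\,e^{-\ell(0)}\det\Gamma .
\]
By the definition of $\ell$, we have $1+|p_i|\le2\exp\min_t(\ell(t)+\lambda_it)$. Also $1\le e^{\ell(\tau)}\lesssim1$ on $\Omega_\tau$. So (\ref{legendre}) yields
\begin{gather*}
e^{-\ell(0)}\le\exp\Big(-\sum_j\tau_j\lambda_j\Big),\qquad
\det\Gamma\le\exp\Big(-\sum_{i,j}n_i\tau_j\min\{2\lambda_i,\lambda_j\}\Big),\\
1\lesssim w(p)\exp\Big(\sum_{i,j}n_i\tau_j\min\{\lambda_i,\lambda_j\}\Big).
\end{gather*}
By (\ref{chi}) these estimates combine to
\[
e^{\Lambda\tau}\det\nabla^2W(p)\lesssim J_\tau(p,B)w(p)\exp\Big(\sum_j\tau_j\chi_j\Big).
\]
Substitute $x=\nabla W(p)$ in the integral of Lemma \ref{cover}, use (H1), and let $\varepsilon\to0$.
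\end{proof}

\section{Lower bounds on the closure}\label{s6}

Again the system is normal. By (\ref{voc}), one control keeps a subset of $Z$ of volume at most $Ce^{-\Lambda\tau}$ in $\pi Q$ up to time $\tau$. As in \cite[Theorem 4.1]{CCS20}, this gives
\begin{equation}\label{low0}
P(f)\ge\Lambda+\min f=\chi_0+\bar f_0 .
\end{equation}
We apply the same count to thin sets near $\partial Z$, on which the controls must be almost extremal.

\begin{lemma}\label{force}
Let $Y_\tau\subset Z$ be Borel sets and $\beta\in\R$. Suppose that for each $x\in Y_\tau$ there is $p\ne0$ with
\[
h_Z(p)-\langle p,x\rangle\le C|p(\tau)|,\qquad S_\tau f(\omega_p)\ge\beta\tau-o(\tau),
\]
uniformly in $x$. Then $P(f)\ge\beta+\Lambda+\limsup_{\tau\to\infty}\frac1\tau\log\vol Y_\tau$.
\end{lemma}

\begin{proof}
By (\ref{voc}) and (\ref{hZ}), every control $\omega$ satisfies
\begin{equation}\label{gap}
\int_0^\tau\big(h_U(y_p)-\langle y_p,\omega\rangle\big)dt=h_Z(p)-\langle p,x\rangle+\langle p(\tau),\varphi(\tau,x,\omega)\rangle-h_Z(p(\tau)).
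\end{equation}
The integrand is nonnegative. For $|q|=1$ put $g(q,\omega)=\int_0^1(h_U(y_q)-\langle y_q,\omega\rangle)dt$. Let $\omega$ keep $x\in Y_\tau$ in $\pi Q$. Then (\ref{gap}) is at most $C|p(\tau)|$. Since $|p(t)|\ge c|p(\tau)|$ for $t\le\tau$, we get
\begin{equation}\label{gapsum}
\sum_{l=0}^{\lfloor\tau\rfloor-1}g(\hat p(l),\omega(l+\cdot))\le C .
\end{equation}

For every $\varepsilon>0$ there is $\delta>0$ such that $g(q,\omega)\le\delta$ implies $|S_1f(\omega)-S_1f(\omega_q)|\le\varepsilon$. Indeed, let $q_\nu\to q$ and $g(q_\nu,\omega_\nu)\to0$. Along a subsequence the integrands tend to $0$ almost everywhere. By normality, $\omega_\nu$ and $\omega_{q_\nu}$ then both tend to $\omega_q$ almost everywhere on $[0,1]$, and dominated convergence applies.

At most $C/\delta$ terms in (\ref{gapsum}) exceed $\delta$. Hence $S_\tau f(\omega)\ge(\beta-2\varepsilon)\tau$ for large $\tau$. Every spanning set contains at least $ce^{\Lambda\tau}\vol Y_\tau$ such controls, and the assertion follows.
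\end{proof}

\begin{proposition}\label{low1}
If the system is normal and $L_1$ is simple, then $P(f)\ge\Lambda-\lambda_1+\bar f_1$.
\end{proposition}

\begin{proof}
Since $L_1$ is simple, there is a unit vector $e\in L_1$ such that $S_\tau f(\omega_q)=\bar f_1\tau+O(1)$ for all $q\in L_1$ with $\langle q,e\rangle>0$. Let $\Sigma$ be the intersection of $\partial Z$ with a narrow closed circular cone around $e$. If $p$ is a unit outer normal at $z\in\Sigma$, then $\langle p,z\rangle=h_Z(p)\ge\dist(0,\partial Z)$. For a sufficiently narrow cone this gives $\langle p,e\rangle\ge c$.

Consequently $|p(\tau)|\ge ce^{-\lambda_1\tau}$, and $\hat p(t)-p_1(t)/|p_1(t)|\to0$ as $t\to\infty$, uniformly in these $p$. Uniform continuity of $q\mapsto S_1f(\omega_q)$ gives $S_\tau f(\omega_p)=\bar f_1\tau+o(\tau)$. Thus Lemma \ref{force} applies to
\[
Y_\tau=\{\theta z: z\in\Sigma,\ 1-e^{-\lambda_1\tau}\le\theta\le1\},
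\]
a set of volume at least $ce^{-\lambda_1\tau}$.
\end{proof}

For the other exponents we use a nondegeneracy condition.
\begin{itemize}
\item[(H2)] If $1\le j\le r$ and $0\ne q\in L_j$, then $B^\top q\ne0$, and $y_v(t)\wedge y_q(t)=0$ for all $t\in[0,1]$ implies $v\in\R q$.
\end{itemize}

\begin{proposition}\label{low2}
If $U$ is of class $C^2_+$ and {\rm(H2)} holds, then $P(f)\ge\chi_j+\bar f_j$ for $1\le j\le r$.
\end{proposition}

\begin{proof}
For $\hat p$ near $L_j$ the matrix
\[
H_1(p)=\int_0^1e^{-At}B\,\nabla^2h_U(y_p(t))\,B^\top e^{-A^\top t}dt
\]
is well defined and continuous. It is positive semidefinite and homogeneous of degree $-1$, and $H_1(p)p=0$. By (H2) its kernel is exactly $\R p$ if $p\in L_j$. By compactness,
\begin{equation}\label{curv}
H_1(p)\ge c|p|^{-1}(I-\hat p\hat p^\top)\quad\text{if $\dist(\hat p,L_j)$ is small.}
\end{equation}

By (\ref{fj}) there is a unit vector $q\in L_j$, depending on $\tau$, with $S_\tau f(\omega_q)\ge\bar f_j\tau$. Let $\Sigma_\tau$ be the open convex set of all
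\[
p=\tau^{-n-1}e^{\lambda_j\tau}q+v,\qquad |v_i|<\tau^{-3n-2}e^{\min\{\lambda_i,\lambda_j\}\tau}\quad(1\le i\le r).
\]
The polynomial factors in (\ref{growth}) are at most $C\tau^n$. So for $t\in[0,\tau]$ we have $|v(t)|\le C\tau^{-2n-2}e^{\lambda_j(\tau-t)}$, while the first summand of $p(t)$ has norm between $c\tau^{-2n-1}e^{\lambda_j(\tau-t)}$ and $C\tau^{-1}e^{\lambda_j(\tau-t)}$. Thus on $\Sigma_\tau$
\begin{equation}\label{box}
|p|\approx e^{\lambda_j\tau},\qquad|p(\tau)|\le C/\tau,\qquad|\hat p(t)-\hat q(t)|\le C/\tau\quad(0\le t\le\tau).
\end{equation}
In particular $S_\tau f(\omega_p)\ge\bar f_j\tau-o(\tau)$, and by (H2) the function $y_p$ has no zero in $[0,\tau]$ when $\tau$ is large. Therefore
\[
W_0(p)=\int_0^\tau h_U(y_p(t))dt+\tfrac12|p(\tau)|^2
\]
is $C^2$ and strongly convex on $\Sigma_\tau$, and $\nabla W_0$ is injective there.

Put $Y_\tau=\nabla W_0(\Sigma_\tau)$. The point $x=\nabla W_0(p)=X_\tau(\omega_p)+e^{-A\tau}p(\tau)$ belongs to $Z$ by (\ref{Z}) and (\ref{box}). It satisfies
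\[
h_Z(p)-\langle p,x\rangle=h_Z(p(\tau))-|p(\tau)|^2\le C|p(\tau)| .
\]
So Lemma \ref{force} applies with $\beta=\bar f_j$, and it remains to estimate $\vol Y_\tau$.

Let $N=e^{-A\tau}e^{-A^\top\tau}$. By (\ref{curv}) and the determinant formula for a rank one perturbation,
\begin{align*}
\det\nabla^2W_0(p)&\ge c\det\big(|p|^{-1}(I-\hat p\hat p^\top)+N\big)\\
&=c\det(|p|^{-1}I+N)\,\big\langle(I-(I+|p|N)^{-1})\hat p,\hat p\big\rangle .
\end{align*}
The positive definite matrix $N$ preserves each $L_i$, and its eigenvalues there are $\approx e^{-2\lambda_i\tau}$. By (\ref{box}) the last determinant is $\gtrsim\exp(-\tau\sum_in_i\min\{2\lambda_i,\lambda_j\})$. The inner product is $\gtrsim e^{-\lambda_j\tau}$, because the $L_j$-component of $\hat p$ has norm at least $1/2$. Finally, $\vol\Sigma_\tau\approx\exp(\tau\sum_in_i\min\{\lambda_i,\lambda_j\})$. The change of variables formula and (\ref{chi}) give $\vol Y_\tau\gtrsim e^{(\chi_j-\Lambda)\tau}$.
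\end{proof}

\section{The formula on the closure}\label{s7}

We now verify (H1) and (H2). When $B^\top$ has a kernel, the difficulty in (H1) comes from the zeros of $B^\top p(t)$. We handle them by averaging over $B$, in the spirit of the parameter averaging in Falconer \cite{Fal}. The transversality needed for this is the following, where $q^{(l)}$ is the $l$th derivative of $t\mapsto q(t)$.
\begin{itemize}
\item[(T)] For every $q\ne0$, those vectors $q^{(l)}(\theta)$, indexed by $(l,\theta)\in\mathbb N_0\times\R$, which lie in $\ker B^\top$ form a linearly independent family.
\end{itemize}
If all $L_j$ are simple, we may identify $L_j$ with $\R$ or $\mathbb C$ so that $A^\top$ acts on it as multiplication by a number $\mu_j$. For fixed $n_1,\dots,n_r$ the parameter $\mu=(\mu_j)$ ranges over an open subset of $\R^n$.

\begin{lemma}\label{generic}
If $m\ge2$, then {\rm(H2)} and {\rm(T)} hold for almost every $(\mu,B)$.
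\end{lemma}

\begin{proof}
Let $\zeta_1,\dots,\zeta_n$ be the complex eigenvalues of $A^\top$, with eigenvectors $e_a$, and let $\beta_a=B^\top e_a\in\mathbb C^m$. For almost every $(\mu,B)$ the sums $\zeta_a+\zeta_b$, $a<b$, are distinct, and the $\beta_a$ are nonzero and pairwise linearly independent. Then $B^\top$ is injective on each $L_j$. In coordinates with respect to the $e_a$,
\[
y_v(t)\wedge y_q(t)=\sum_{a<b}e^{-(\zeta_a+\zeta_b)t}(v^aq^b-v^bq^a)\,\beta_a\wedge\beta_b .
\]
This vanishes on $[0,1]$ only if $v\wedge q=0$, which proves (H2).

Suppose that (T) fails for $q$. Let $S=\{j:q_j\ne0\}$, $E=\bigoplus_{j\in S}L_j$ and $s=\dim E$. Let $B_S$ be the $E$-component of $B$. Choose a minimal dependent family $q^{(l_i)}(\theta_i)$, $0\le i\le\kappa$, in $\ker B^\top$. After a time shift and a rescaling, $\theta_0=0$ and $|q|=1$. The vectors with $i\ge1$ are independent. The linear relation says that, for suitable real $\alpha_i$,
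\[
\Phi(z)=(-z)^{l_0}+\sum_{i=1}^\kappa\alpha_i(-z)^{l_i}e^{-\theta_iz}
\]
vanishes at all $\mu_j$, $j\in S$. The pairs $(l_i,\theta_i)$ are distinct, so $\Phi\not\equiv0$. Hence each $\mu_j$, $j\in S$, is a simple zero of some derivative $\Phi^{(k_j)}$.

Fix the discrete data $S,\kappa,(l_i),(k_j)$. Consider all tuples $((\theta_i,\alpha_i)_{i=1}^\kappa,(\mu_j)_{j\in S},q,B_S)$ such that each $\mu_j$ is a simple zero of $\Phi^{(k_j)}$, $q$ is a unit vector in $E$, and the vectors $q^{(l_i)}(\theta_i)$, $1\le i\le\kappa$, are independent and annihilated by $B_S^\top$. By the implicit function theorem the $\mu_j$ are locally smooth functions of the $\theta_i,\alpha_i$. So these tuples form a manifold of dimension
\[
2\kappa+(s-1)+m(s-\kappa)\le s+ms-1 ,
\]
where we used $m\ge2$. Its projection to the $(s+ms)$-dimensional space of the $((\mu_j)_{j\in S},B_S)$ is a null set. There are only countably many discrete data, so (T) holds almost everywhere.
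\end{proof}

For a finite set $\cT\subset\R$ let $\Delta(\cT)=\prod_{t<t'}\min\{1,t'-t\}$, the product being over $t,t'\in\cT$. For a smooth vector function $v$ we use the divided differences
\[
v[t_1,\dots,t_k]=\sum_{i=1}^k\frac{v(t_i)}{\prod_{l\ne i}(t_i-t_l)} .
\]
This vector is an average of $v^{(k-1)}/(k-1)!$ over the convex hull of the $t_i$, and
\begin{equation}\label{dd}
v(t_1)\wedge\dots\wedge v(t_k)=\prod_{i<l}(t_l-t_i)\;v[t_1]\wedge v[t_1,t_2]\wedge\dots\wedge v[t_1,\dots,t_k].
\end{equation}
The next lemma makes (T) quantitative, uniformly over unbounded time intervals.

\begin{lemma}\label{dich}
Let $(A,B_0)$ satisfy {\rm(H2)} and {\rm(T)}. There are $c>0$ and a neighborhood $\mathcal V$ of $B_0$ such that for all $B\in\mathcal V$, $p\ne0$ and $\cT\subset\R$ with $1\le\#\cT\le n$, at least one of the following holds:

{\rm(a)} $\big|\bigwedge_{t\in\cT}\hat p(t)\big|\ge c\,\Delta(\cT)$;

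{\rm(b)} $|B^\top\hat p(t)|\ge c\,\Delta(\cT)/\Delta(\cT\setminus\{t\})$ for some $t\in\cT$.
\end{lemma}

\begin{proof}
Otherwise both fail along sequences $B_\nu\to B_0$, $p_\nu$, $\cT_\nu$ and $c_\nu\to0$. Passing to a subsequence, we may assume that $\#\cT_\nu$ is constant and that all differences of the ordered elements converge in $[-\infty,\infty]$. Put two elements in the same \emph{group} if their difference stays bounded, and in the same \emph{cluster} if it tends to $0$. Order the groups by time. Let $s_g^\nu$ be the first element of group $g$. We may assume $q_g^\nu:=\hat p_\nu(s_g^\nu)\to q_g$. For $t$ in group $g$, the vector $\hat p_\nu(t)$ equals $q_g^\nu(t-s_g^\nu)$ up to a positive factor bounded away from $0$ and $\infty$.

Consider a cluster of $k$ elements in group $g$, and let $\theta$ be the limit of $t-s_g^\nu$ on it. The failure of (b) gives, for $t$ in the cluster,
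\[
|B_\nu^\top q_g^\nu(t-s_g^\nu)|\le Cc_\nu\prod_{t'}|t-t'| ,
\]
where $t'$ runs through the other elements of the cluster. Hence all divided differences of $B_\nu^\top q_g^\nu(\cdot-s_g^\nu)$ on subsets of the cluster tend to $0$. It follows that
\[
q_g^{(l)}(\theta)\in\ker B_0^\top\qquad(0\le l<k).
\]
Next apply (\ref{dd}) in each cluster. The product of the Vandermonde factors is at least $\Delta(\cT_\nu)$. So the failure of (a) shows that the vectors $q_g^{(l)}(\theta)$, collected over all clusters, are linearly dependent.

By (T), the vectors coming from one group $g$ are independent. Let $V_g\subset\ker B_0^\top$ be their span, and let $j_g$ be the least $j$ for which $q_g$ has a nonzero $L_j$-component. Then $V_g\subset\bigoplus_{j\ge j_g}L_j$. For a later group $g'$ we have $s_{g'}^\nu-s_g^\nu\to\infty$. Over this time the components with $j>j_g$ become negligible against the component $j_g$. Thus $V_{g'}\subset\bigoplus_{j\le j_g}L_j$, and by (H2)
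\[
V_g\cap\sum_{g'>g}V_{g'}\subset L_{j_g}\cap\ker B_0^\top=\{0\}.
\]
So the sum of the $V_g$ is direct. This contradicts the linear dependence.
\end{proof}

\begin{lemma}\label{average}
If $(A,B_0)$ satisfies {\rm(H2)} and {\rm(T)}, then $(A,B)$ satisfies {\rm(H1)} for almost every $B$ near $B_0$.
\end{lemma}

\begin{proof}
Take $\mathcal V$ in Lemma \ref{dich} as a product of balls $\mathcal V_a\subset\R^n$, one for each column $b_a$ of $B$.

\textbf{Claim:} $\int_{\mathcal V}J_\tau(p,B)\,dB\lesssim1$, uniformly for $0\ne p\in\Omega_\tau$.

Write $G=\sum_{a=1}^mG_a$ with
\[
G_a=\int_0^\tau\frac{v_a(t)v_a(t)^\top}{1+|B^\top p(t)|}dt,\qquad v_a(t)=M_tb_a .
\]
Positive semidefinite matrices satisfy $\det(I+X+Y)\le\det(I+X)\det(I+Y)$. So $J_\tau\le\prod_a\det(I+G_a)$. By the Cauchy--Binet formula, with $\cT=\{t_1,\dots,t_l\}$,
\begin{equation}\label{CB}
\det(I+G_a)=1+\sum_{l=1}^n\frac1{l!}\int_{[0,\tau]^l}\frac{|\bigwedge_{t\in\cT}v_a(t)|^2}{\prod_{t\in\cT}(1+|B^\top p(t)|)}\,dt_1\cdots dt_l .
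\end{equation}
Cut $\cT$ at all gaps of length at least $1$ and apply (\ref{dd}) to each piece. By (\ref{M}), the derivatives of $v_a$ up to order $n$ are $\lesssim(1+|p(t)|)^{1/2}$. This quantity varies by a bounded factor on intervals of length $n$. Therefore
\[
\Big|\bigwedge_{t\in\cT}v_a(t)\Big|^2\lesssim\Delta(\cT)^2\prod_{t\in\cT}(1+|p(t)|).
\]
Take $\eta=e^{-C\tau}$ such that $\eta|p(t)|\le1$ for $p\in\Omega_\tau$ and $t\in[0,\tau]$. Then
\[
\frac{1+|p(t)|}{1+|B^\top p(t)|}\le\frac C{\eta+|B^\top\hat p(t)|}.
\]
As $\Delta\le1$, the integrand in (\ref{CB}) is $\lesssim\Delta(\cT)\prod_{t\in\cT}(\eta+|B^\top\hat p(t)|)^{-1}$.

If $\cT$ violates (a), then by (b) this expression is at most $1/c$ times the same expression for some $\cT\setminus\{t\}$. Remove points in this way until (a) holds or none is left. We find that the integrand is
\begin{equation}\label{reduced}
\lesssim\sum_{\cT'}\Delta(\cT')\prod_{t\in\cT'}\frac1{\eta+|\langle b_a,\hat p(t)\rangle|},
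\end{equation}
where $\cT'$ runs through the subsets of $\cT$ which are empty or satisfy (a). The sum (\ref{reduced}) depends on $B$ only through $b_a$.

The linear map $b_a\mapsto(\langle b_a,\hat p(t)\rangle)_{t\in\cT'}$ has Jacobian $|\bigwedge_{t\in\cT'}\hat p(t)|\ge c\Delta(\cT')$ on the orthogonal complement of its kernel. So the integral of (\ref{reduced}) over $\mathcal V_a$ is at most $C(1+\log(1/\eta))^n\lesssim1$. Integrating over the times, we obtain $\det(I+G_a)\le g_a(b_a)$ for functions $g_a$ with $\int_{\mathcal V_a}g_a\lesssim1$. Multiplying over $a$ proves the claim.

By the claim and Fubini's theorem, the function $\Psi_\tau(B)=\int_{\Omega_\tau}J_\tau(p,B)w(p)dp$ satisfies $\int_{\mathcal V}\Psi_\tau\,dB\le C\tau^C$. Hence $\sum_\tau\tau^{-C-2}\Psi_\tau(B)$ is finite for almost every $B\in\mathcal V$. This gives (H1).
\end{proof}

We can now prove the main result. In its statement $A,B$ are the original matrices on $\R^d$.

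\begin{theorem}\label{main}
For $d\ge1$ and $m\ge2$ there is a Lebesgue null set $\mathcal N_{d,m}\subset\R^{d\times d}\times\R^{d\times m}$ such that the following holds. Consider a controllable system (\ref{lin}) with $E^u\ne\{0\}$, whose control range is a compact convex neighborhood of $0$ of class $C^2_+$. Suppose that

{\rm(i)} $\pi B$ maps onto $E^u$ (with any $m\geq1$), or

{\rm(ii)} $m\ge2$ and $(A,B)\notin\mathcal N_{d,m}$.

\noindent Then for all $K,Q$ as in (\ref{KQ}) and every $f\in C(U,\R)$
\begin{align*}
P_{inv}(f,K,Q)&=P_{out}(f,K,\overline D)\\
&=\max_{0\le j\le r}\Big\{\sum_{i=1}^rn_i\min\{\lambda_i,(2\lambda_i-\lambda_j)^+\}-\lambda_j+\bar f_j\Big\}.
\end{align*}
If $A$ is hyperbolic, this applies to $K=\overline D$.
\end{theorem}

\begin{proof}
By (\ref{low0}) and Propositions \ref{up2} and \ref{low2}, it suffices to verify (H1) and (H2) for the projected system.

In case (i), $(\pi B)^\top$ is injective, and (H2) follows. By (\ref{M}) we have $\|G\|\lesssim1$, so $J_\tau\lesssim1$ and (H1) holds.

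For (ii), consider first the parameters $(\mu,B)$ of Lemma \ref{generic}. For almost every $\mu$, almost every $B_0$ satisfies (H2) and (T). Countably many neighborhoods from Lemma \ref{average} cover these $B_0$, so (H1) holds for almost every $B$. Condition (H1) defines a Borel set of parameters. By Fubini's theorem, (H1) and (H2) hold for almost every $(\mu,B)$.

Almost every $A\in\R^{d\times d}$ has simple eigenvalues whose real parts are nonzero and, except for conjugate pairs, distinct. Near such a matrix, $\mu$ and a basis bringing $A$ to real normal form can be chosen to depend smoothly on $A$. In these coordinates $(A,B)\mapsto(\mu,\pi B)$ is a submersion, so preimages of null sets are null. Countably many such neighborhoods yield $\mathcal N_{d,m}$.
\end{proof}

\begin{remark}
The outer pressure is the appropriate quantity on the closure, since $P_{inv}(f,K,\overline D)=\infty$ for normal systems with $n\ge2$ and $\pi K=Z$. Indeed, let $x\in Z$ and $\langle p,x\rangle=h_Z(p)$. By (\ref{gap}), only $\omega_p$ keeps $x$ in $Z$ on $[0,\tau]$. The map $p\mapsto X_\tau(\omega_p)$ is continuous and nonconstant on the connected unit sphere, so infinitely many controls are needed.
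\end{remark}

\section{Further applications}\label{s8}

Propositions \ref{up1} and \ref{low1} need neither curvature nor genericity, and they settle some further cases. We keep the setting of Section \ref{ss42}.

\subsection{Small potentials and single-input systems}

\begin{corollary}\label{small}
If the system is normal and $\max f-\min f\le\lambda_1$, then $P_{out}(f,K,\overline D)=\Lambda+\min f$.
\end{corollary}

\begin{proof}
Here $\bar f_j-\lambda_j\le\bar f_0$ for all $j$. Apply (\ref{low0}) and Proposition \ref{up1}.
\end{proof}

\begin{corollary}\label{single}
Let $m=1$ and $U=[u_-,u_+]$. Suppose that $n_1=1$, or that all $L_j$ are two-dimensional with nonreal eigenvalues. Then
\[
P_{out}(f,K,\overline D)=\Lambda+\max\{\min f,\ \bar f_1-\lambda_1\},
\]
where $\bar f_1=\max\{f(u_-),f(u_+)\}$ in the first case and $\bar f_1=\frac12(f(u_-)+f(u_+))$ in the second.
\end{corollary}

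\begin{proof}
Extremal controls take only the values $u_\pm$. If $n_1=1$, both constant controls $u_\pm$ belong to $L_1$. In the second case $y_q$ is a damped sine for every $0\neq q\in L_j$, so each value is used during half of a period. In both cases $\bar f_1$ is as stated and $\bar f_j\le\bar f_1$ for $j\ge1$. Apply (\ref{low0}) and Propositions \ref{up1} and \ref{low1}.
\end{proof}

\subsection{Examples}

The system studied in \cite[Section 6.4]{CCS20} has
\[
A=\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad U=u_0+[-1,1],\quad|u_0|<1 .
\]
Let $f(u)=|u-u_0|$ and $\beta\ge0$. Every compact subset of $D$ of positive area has pressure $2$ for the potential $\beta f$, whatever the value of $\beta$. On the closure, Corollary \ref{single} gives
\[
P_{out}(\beta f,\overline D,\overline D)=\max\{2,\ 1+\beta\}.
\]
Thus (\ref{old}) extends to $\overline D$ exactly when $\beta\le1$, and the constant $\lambda_1$ in Corollary \ref{small} cannot be increased.

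Next take $A=\operatorname{diag}(2,3)$, $B=I$, the unit disc as control range, and $f(u)=3u_1^2+4u_2^2$. Then $(\chi_0,\chi_1,\chi_2)=(5,3,1)$ and $(\bar f_0,\bar f_1,\bar f_2)=(0,3,4)$. By Theorem \ref{main},
\[
P_{out}(\beta f,\overline D,\overline D)=\max\{5,\ 3+3\beta,\ 1+4\beta\}\qquad(\beta\ge0).
\]
Each of the three terms dominates on an interval, with transitions at $\beta=2/3$ and $\beta=2$.

\end{document}
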